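# A Semidefinite Method for Bounding Effects over All Adjustment Sets, with Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

When the right covariates to adjust for are unknown, it is common to report the range of a regression coefficient over all candidate adjustment sets. Extreme bounds analysis and the IDA algorithm both do this, at a worst-case cost exponential in the number of covariates. We determine how accurately the range can be enclosed in polynomial time. Let $W$ be its length, $\Lambda$ the length of Leamer's closed-form outer interval, and $\kappa$ the condition number of the covariates given the treatment. Put $\tau=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. We first show that a semidefinite program encloses the range in an interval of length $O(\sqrt\kappa\,\Lambda^{1-\theta}W^{\theta})$, where $\theta=\tau/(\tau+51)$, for any number of covariates. Next, we prove that unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has an exponent above $\tau/(\tau+c)$, where $c>0$ is absolute. Finally, we transfer the method to causal effects under Markov equivalence. Deciding whether all possible effects are positive is coNP-complete, even for faithful Gaussian models with nearly orthogonal covariates.

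## 1 Introduction

An effect estimated from observational data depends on which covariates are adjusted for, and the data often cannot settle that choice. A standard response is to report the smallest and largest estimates over all admissible choices. In econometrics this is *extreme bounds analysis* (Leamer, 1978, 1983). In causal discovery it underlies the IDA algorithm (Maathuis et al., 2009), whose adjustment sets are the parent sets of the treatment in the Markov equivalent graphs. For example, if the treatment has $p$ mutually adjacent undirected neighbors, there are $2^p$ such sets.

Three approaches are available. The first is enumeration. Redundant sets can be skipped (Liu et al., 2020; Guo and Perković, 2021), but there may still be $2^p$ distinct estimates. The second is branch and bound (Knaeble et al., 2024), which is exact but has no polynomial running-time guarantee.

The third approach is to compute an outer interval in closed form. Leamer (1978) obtains one by allowing adjustment for arbitrary linear combinations of the covariates. Its length $\Lambda$ can be large even when the true range has length $W=0$.

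In this paper, we ask how closely any efficient method can enclose the true range. To our knowledge, it was not known whether the range can be computed in polynomial time, nor how well it can be approximated. We show that the answer is governed by the condition number $\kappa$. Intervals of length $O_\kappa(\Lambda^{1-\theta}W^\theta)$ can be computed with constants independent of $p$. If $\mathrm P\ne\mathrm{NP}$, the best exponent $\theta^*(\kappa)$ satisfies

$$
\frac1{\theta^*(\kappa)}-1\;\asymp\;\left(\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{-1}
\qquad\text{uniformly over }\kappa>1 .
$$

Section 2 sets up the problem. In Section 3 we introduce a semidefinite relaxation and rewrite covariate adjustment as a feedback system. In Section 4 we prove the accuracy guarantee and the matching hardness results. Section 5 gives a local algorithm for Markov equivalence classes, and Section 6 discusses limitations. The cited results and the proofs are in Appendices A and B, respectively.

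## 2 Preliminaries and Related Work

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Inputs to algorithms are rational and written in binary.

### 2.1 Extreme Bounds

Let a treatment $X$, a target $Y$ and covariates $Z=(Z_1,\dots,Z_p)$ have a positive definite covariance matrix, either a population or a sample one. For $S\subseteq[p]$, let $\beta(S)$ be the coefficient of $X$ in the linear regression of $Y$ on $(X,Z_S)$.

Let $a=\operatorname{Cov}(Z,X)/\operatorname{Var}(X)$. Let $\Omega$ be the covariance matrix of $Z$, and $b$ the covariance of $Z$ with $Y$, after $X$ has been regressed out. The omitted-variable formula gives

$$
\beta(S)=\beta(\emptyset)-f(S),\qquad f(S)=a_S^{\top}\Omega_{SS}^{-1}b_S,\qquad f(\emptyset)=0 .
$$

We call $(\Omega,a,b)$ an *instance*. Every instance with $\Omega\succ0$ occurs, with any prescribed value $\beta_0$ of $\beta(\emptyset)$. Indeed, take independent $X,\epsilon\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,\Omega)$, and set

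$$
Z=aX+\zeta,\qquad Y=\beta_0X+b^\top\Omega^{-1}\zeta+\epsilon. \tag{1}
$$

Define

$$
W=\max_S f(S)-\min_S f(S),\qquad
\Lambda=\sqrt{(a^\top\Omega^{-1}a)(b^\top\Omega^{-1}b)} .
$$

Let $\gamma^S$ be $\Omega_{SS}^{-1}b_S$ padded with zeros. Then $f(S)=a^\top\gamma^S$, and

$$
\gamma_i^S\,(b-\Omega\gamma^S)_i=0\qquad\text{for every }i. \tag{2}
$$

Summing over $i$ places $\gamma^S$ in the ellipsoid $\gamma^\top\Omega\gamma\le b^\top\gamma$. On this ellipsoid, $\beta(\emptyset)-a^\top\gamma$ ranges over *Leamer's interval*, whose length is $\Lambda$. In particular, $W\le\Lambda$.

### 2.2 Conditioning and Attainable Exponents

Rescaling the covariates replaces $(\Omega,a,b)$ by $(D\Omega D,Da,Db)$, with $D$ positive diagonal. It does not change $f$ or $\Lambda$. An instance is *$\kappa$-conditioned* if $\Omega$ has condition number at most $\kappa$ after some rescaling. For $\kappa>1$ we write

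$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\log\frac1q .
$$

**Definition 1 (Attainable Exponent).** A number $\theta\in[0,1]$ is *attainable at $\kappa$* if there are a constant $C_\kappa$ and a polynomial-time algorithm with the following property. Given a $\kappa$-conditioned instance, $\beta(\emptyset)$ and $\varepsilon>0$, it returns an interval that contains every $\beta(S)$ and has length at most $C_\kappa\Lambda^{1-\theta}W^\theta+\varepsilon$. The supremum of the attainable exponents is $\theta^*(\kappa)$.

Leamer's interval attains $\theta=0$. Attaining $\theta=1$ would give a constant-factor approximation of $W$.

### 2.3 Related Work

Knaeble and Dutter (2017) give sufficient conditions for the sign of $\beta(S)$ to be the same for all $S$. Knaeble et al. (2024) use closed-form bounds to prune an exact search. Moitra and Rohatgi (2022) study a different stability question, in which observations are removed.

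Under Markov equivalence and faithfulness, Fang et al. (2022) decide whether $X$ causes $Y$ in all, some or none of the equivalent graphs. They need only linearly many independence tests, because they work with the maximal cliques among the undirected neighbors of $X$. We use the same clique decomposition in Section 5. In linear Gaussian models their result decides whether all possible effects are nonzero. Theorem 3 shows that deciding whether all are positive is intractable.

Several of our tools come from optimization and robust control.

- The program in Section 3.1 is the relaxation of Shor (1987) applied to (2). It is a relative of the diagonal scaling bound of Doyle (1982).
- The elimination formulas in Lemma 2 are standard for linear fractional transformations (Redheffer, 1960). Lemma 1(a) is a form of the fact that ridge estimates are averages of subset regressions (Leamer and Chamberlain, 1976).
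- Rounding a bilinear problem through Grothendieck's inequality is familiar from Alon and Naor (2006).
- Poljak and Rohn (1993) reduce maximum cut to robust nonsingularity, and Coxson (1994) proves that recognizing P-matrices is coNP-complete. Those results concern general matrices and do not give a trade-off in terms of conditioning.

The new steps are the iterated rounding in Lemma 3 and the nearly lossless reduction in Lemma 4.

## 3 An Anatomy of Adjusted Coefficients

In this section, we define the interval that we will compute, and put it in a common form with the true range.

### 3.1 A Semidefinite Relaxation

Leamer's interval uses only the sum of the equations (2). We keep them separate. Call a vector $\gamma\in\mathbb R^p$ and a symmetric matrix $\Gamma$ *feasible* if

$$
\begin{pmatrix}1&\gamma^\top\\ \gamma&\Gamma\end{pmatrix}\succeq0,
\qquad (\Omega\Gamma)_{ii}\le b_i\gamma_i\quad(i=1,\dots,p). \tag{3}
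$$

**Definition 2 (Semidefinite Interval).** The semidefinite interval is $J=\{\beta(\emptyset)-a^\top\gamma:(\gamma,\Gamma)\text{ is feasible}\}$.

By (2), the pair $(\gamma^S,\gamma^S\gamma^{S\top})$ is feasible, so $J$ contains every $\beta(S)$. Every feasible pair satisfies $\gamma^\top\Omega\gamma\le\operatorname{tr}(\Omega\Gamma)\le b^\top\gamma$, so $J$ lies inside Leamer's interval. Rescaling the covariates does not change $J$.

**Example 1.** If $\Omega=I$, then (3) forces $\gamma_i$ to lie between $0$ and $b_i$. Hence $J$ is exact and has length $\sum_i|a_ib_i|$. Leamer's interval has length $\|a\|\|b\|$, even if no covariate is related to both the treatment and the target.

### 3.2 Scalar and Vector Feedback

A *system* is a triple $(r,C,s)$ with $r,s\in\mathbb C^p$, $C\in\mathbb C^{p\times p}$ and $\|C\|<1$. With $D_z=\operatorname{diag}(z)$, its *transfer function* is

$$
F(z)=r^\top D_z(I-CD_z)^{-1}s .
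$$

Equivalently, $F(z)=r^\top v$, where $h=s+Cv$ and $v_i=z_ih_i$. Let $M$ be the diameter of $\{F(z):z\in\mathbb C^p,\ \|z\|_\infty\le1\}$.

We also allow operators in place of the scalars $z_i$.

**Definition 3 (Field).** Let $e$ be a unit vector in a finite-dimensional Hilbert space, and let $U_1,\dots,U_p$ be operators of norm at most one on that space. Their *field* is the unique tuple $h=(h_1,\dots,h_p)$ with

$$
h_i=s_ie+\sum_jC_{ij}U_jh_j .
$$

The *relaxed value* $N$ of the system is the supremum of $\sum_i|r_i|\,\|h_i\|$ over all fields.

Scalar matrices act on tuples by linear combination, and $\|h\|^2=\sum_i\|h_i\|^2$. With $U=\operatorname{diag}(U_i)$, we have $h=(I-CU)^{-1}(s\otimes e)$, and therefore

$$
N\le\frac{\|r\|\|s\|}{1-\|C\|}. \tag{4}
$$

Inner products are linear in the first argument. Real spaces are complexified when necessary.

**Lemma 1.** Given an instance, put

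$$
C=(I-\Omega)(I+\Omega)^{-1},\quad r=(I+\Omega)^{-1}a,\quad s=2(I+\Omega)^{-1}b,\quad f_0=r^\top b .
$$

Then $(r,C,s)$ is a system with $2\|r\|\|s\|\le\Lambda$. Moreover:

(a) $|F(z)|\le W$ for every $z\in[-1,1]^p$.

(b) The values of $a^\top\gamma$ over feasible pairs are exactly the values of $f_0+\sum_ir_i\langle U_ih_i,e\rangle$ over fields in real Hilbert spaces.

Thus the true range controls scalar feedback, while $J$ is described by operator feedback. We will compare them by fixing groups of coordinates to scalars. The next lemma describes the system that remains.

**Lemma 2.** Partition $[p]$ into $E$ and $K$, and fix $z_E$ with $\|z_E\|_\infty\le1$. Put $G=D_{z_E}(I-C_{EE}D_{z_E})^{-1}$, and define the *reduced system* on $K$ by

$$
r'^\top=r_K^\top+r_E^\top GC_{EK},\qquad
C'=C_{KK}+C_{KE}GC_{EK},\qquad
s'=s_K+C_{KE}Gs_E .
$$

Then $\|C'\|\le\|C\|$ and $M'\le M$. If $h$ is a field with $U_i=z_iI$ for all $i\in E$, then $h_K$ is a field of the reduced system.

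## 4 Characterizations of Attainable Accuracy

### 4.1 A Dimension-Free Guarantee

The following lemma is the central step of the analysis.

**Lemma 3.** Let $0<\delta\le2^{-16}$, and consider a system with $\|C\|\le\delta$. If $N>8M$, then some reduced system satisfies

$$
N'\ge N/16\qquad\text{and}\qquad\|r'\|\|s'\|\le12\delta\,\|r\|\|s\| .
$$

The coordinates that we fix are those on which the field is small compared with $r$. Changing their operators barely disturbs the field, so one application of Grothendieck's inequality rounds all of them together.

Each reduction loses at most a constant factor in $N$, while the upper bound (4) falls much faster. The number of reductions is therefore bounded independently of $p$.

**Proposition 1.** If $0<\delta\le2^{-16}$, $\|C\|\le\delta$ and $2\|r\|\|s\|\le1$, then $N^{1+6/\log(1/\delta)}\le8M$.

Proposition 1 concerns complex scalars and weak feedback. Two interpolation arguments remove these restrictions and give our first main result.

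**Theorem 1.** For every $\kappa$-conditioned instance, the length of $J$ satisfies

$$
W\le|J|\le\min\left\{\Lambda,\;2^{23}\sqrt\kappa\;\Lambda^{1-\theta}W^\theta\right\},
\qquad\theta=\frac{\tau}{\tau+51}.
$$

For every $\varepsilon>0$, an interval containing $J$ and of length at most $|J|+\varepsilon$ can be computed in polynomial time, without knowledge of $\kappa$.

### 4.2 Matching Hardness

Let $\operatorname{mc}(\mathcal G)$ be the size of a maximum cut of a graph $\mathcal G$. We build a chain of $L$ identical blocks of covariates. Each block passes a signal to the next with a gain that is limited by $\operatorname{mc}(\mathcal G)$.

**Lemma 4.** There is an absolute constant $c_0$ with the following property. Let $\mathcal G$ be a cubic graph on $n$ vertices, let $k\in[3n/4,3n/2]$ and $L\ge1$ be integers, and let $\eta>0$ be rational. In time polynomial in $n$, $L$ and the size of $\eta$, one can construct a $(1+18/\eta)$-conditioned instance with $p=L(8n+1)$ and $\Lambda\le\eta^{-1/2}$ such that:

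(a) $|f(S)|\le(\operatorname{mc}(\mathcal G)/k)^L(1+\eta)^{-3L}$ for every $S$.

(b) If $\operatorname{mc}(\mathcal G)\ge k$ and $\xi:=c_0\min\{\sqrt\eta,1/\eta\}<1$, then $f(S)\ge(1-\xi)^L(1+\eta)^{-3L}$ for some $S$.

Part (a) comes from a maximum principle, so it also covers sets that encode no cut. By part (b), when $\eta$ is small, a large cut loses only $O(\sqrt\eta)$ per block. This matches the square-root dependence of $\tau$ on large $\kappa$.

**Theorem 2.** Assume $\mathrm P\ne\mathrm{NP}$. There is an absolute constant $c>0$ such that, for every $\kappa>1$:

(a) No exponent greater than $\tau/(\tau+c)$ is attainable at $\kappa$.

(b) For every fixed $\alpha\in(0,1)$, no polynomial-time algorithm approximates $W$ within a factor $2^{p^{1-\alpha}}$ on $\kappa$-conditioned instances.

Theorems 1 and 2 together determine the best exponent up to an absolute constant.

**Corollary 1.** If $\mathrm P\ne\mathrm{NP}$, then for every $\kappa>1$,

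$$
\frac c\tau\le\frac1{\theta^*(\kappa)}-1\le\frac{51}\tau .
$$

In particular, $\theta^*(\kappa)\asymp\kappa^{-1/2}$ as $\kappa\to\infty$, and $1-\theta^*(\kappa)\asymp1/\log\frac1{\kappa-1}$ as $\kappa\downarrow1$.

The same construction settles the complexity of sign robustness. Recall that a completed partially directed acyclic graph (CPDAG) represents a Markov equivalence class of directed acyclic graphs (DAGs). Given a Gaussian distribution, the *possible effects* of $X$ on $Y$ are the total effects in the members of the class.

**Theorem 3.** For every fixed $\kappa>1$, deciding whether $\beta(S)>0$ for all $S$ is coNP-complete on $\kappa$-conditioned instances. Hardness persists when the numbers $\beta(S)$ are the possible effects of $X$ on $Y$ for a given CPDAG and a Gaussian distribution that is Markov and faithful to it.

## 5 Algorithms

For extreme bounds analysis, the algorithm minimizes and maximizes $a^\top\gamma$ subject to (3). We now turn to a linear Gaussian model with a CPDAG.

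Write $pa(X)$ for the parents of $X$ in the CPDAG, and $sib(X)$ for its undirected neighbors. The possible parent sets of $X$ are the sets $pa(X)\cup S$, where $S\subseteq sib(X)$ is a possibly empty clique. The corresponding effect is zero if this set contains $Y$. Otherwise it is the coefficient of $X$ adjusted for this set (Maathuis et al., 2009; see also Fang et al., 2022). All subsets of a clique are cliques, so each maximal clique gives one extreme bounds problem.

> **Algorithm 1.** A local algorithm for enclosing the possible effects.
>
> **Input:** $X$, $Y$, $pa(X)$, the subgraph induced by $sib(X)$, the covariance matrix of these variables, and $\varepsilon>0$.
>
> 1. If $Y\in pa(X)$, return $\{0\}$.
> 2. Regress $pa(X)$ out of the other variables.
> 3. For each maximal clique of $sib(X)\setminus\{Y\}$, compute the interval of Theorem 1 with that clique as the covariates. Use the empty clique if the set is empty.
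> 4. Return the convex hull of these intervals, including also the point $0$ if $Y\in sib(X)$.

**Theorem 4.** Algorithm 1 runs in polynomial time, and its output contains every possible effect. Suppose that each instance in step 3 is $\kappa$-conditioned and has a Leamer interval of length at most $\Lambda$. Let $W$ be the difference between the largest and smallest possible effects. Then each endpoint of the output is within $2^{23}\sqrt\kappa\,\Lambda^{1-\theta}W^\theta+\varepsilon$ of the corresponding extreme effect, where $\theta=\tau/(\tau+51)$.

## 6 Concluding Remarks

The range of a coefficient over all adjustment sets is hard to compute, and hard to approximate multiplicatively, even for nearly orthogonal covariates. Nevertheless, a range that is narrow relative to Leamer's interval can be certified efficiently, with a power loss that depends on conditioning alone. One semidefinite relaxation achieves the optimal order of this loss at every condition number.

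The constants in Theorem 1 are large, and the theorem does not predict the numerical accuracy of $J$ on typical data. The interval is always valid and never longer than Leamer's. We treat the covariance matrix as given, so sampling error must be accounted for separately. The exact value of $\theta^*(\kappa)$ remains open.

## Appendix A. Cited Results

**Grothendieck's inequality** (complex form; Haagerup, 1987). For a complex matrix $(m_{ij})$ and Hilbert space vectors $x_j,y_i$ of norm at most one,

$$
\Big|\sum_{i,j}m_{ij}\langle x_j,y_i\rangle\Big|\le2\max_{|z_i|=|z'_j|=1}\Big|\sum_{i,j}m_{ij}z_iz'_j\Big| .
$$

**Hadamard's three-circles theorem.** Let $g$ be holomorphic near the annulus $R_1\le|\zeta|\le R_2$, and bounded in modulus by $B_1$ and $B_2$ on its inner and outer circles. Then $|g(\zeta)|\le B_1^{1-\lambda}B_2^\lambda$, where $\lambda=\log(|\zeta|/R_1)/\log(R_2/R_1)$.

**Hardness of maximum cut** (Berman and Karpinski, 1999). There is a rational constant $\rho\in(0,1)$ such that, given a cubic graph $\mathcal G$ and an integer $k$, it is NP-hard to distinguish $\operatorname{mc}(\mathcal G)\ge k$ from $\operatorname{mc}(\mathcal G)\le\rho k$. Since $3n/4\le\operatorname{mc}(\mathcal G)\le3n/2$, we may assume that $k$ lies in this range.

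**Convex optimization** (Grötschel et al., 1988). Suppose a convex set has a polynomial-time separation oracle, and known inner and outer balls of polynomial encoding length. Then a linear function can be optimized over it, to any additive accuracy given in binary, in polynomial time.

**Chordal graphs.** The subgraph of a CPDAG induced by $sib(X)$ is undirected and chordal (Andersson et al., 1997). A chordal graph on $n\ge1$ vertices has at most $n$ maximal cliques, and they can be listed in polynomial time (Fulkerson and Gross, 1965).

## Appendix B. Detailed Proofs

### B.1 Proof of Lemma 1

For $\lambda>0$ we have $|1-\lambda|<1+\lambda$ and $(1+\lambda)^{-2}\le1/(4\lambda)$. These give $\|C\|<1$ and $2\|r\|\|s\|\le\Lambda$.

Let $e$ be a unit vector and $g=(g_1,\dots,g_p)$ a tuple in a real Hilbert space. Put

$$
\tilde g=b\otimes e-\Omega g,\qquad h=g+\tilde g,\qquad v=g-\tilde g .
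$$

The map $g\mapsto v$ is a bijection, with inverse $g=(I+\Omega)^{-1}(v+b\otimes e)$. Substitution gives

$$
h=s\otimes e+Cv,\qquad
\sum_ia_i\langle g_i,e\rangle=f_0+\sum_ir_i\langle v_i,e\rangle,\qquad
\|h_i\|^2-\|v_i\|^2=4\langle g_i,\tilde g_i\rangle. \tag{5}
$$

(a) Take the space $\mathbb R$, with $e=1$ and $g=\gamma^S$. Then $v_i=h_i$ for $i\in S$, and $v_i=-h_i$ otherwise. So the values of $F$ on $\{-1,1\}^p$ are the numbers $f(S)-f_0$.

By the matrix determinant lemma,

$$
1+F(z)=\frac{\det(I-(C-sr^\top)D_z)}{\det(I-CD_z)} .
$$

Both determinants are affine in each $z_i$, and the denominator does not vanish on $[-1,1]^p$. Hence $F$ is monotone in each coordinate when the others are fixed, and its extremes on the cube occur at vertices. Its range on the cube has length $W$ and contains $F(0)=0$. This proves (a).

(b) The first condition in (3) says that the block matrix is the Gram matrix of some $e,g_1,\dots,g_p$. The remaining conditions say that $\langle g_i,\tilde g_i\rangle\ge0$. By (5), this means $\|v_i\|\le\|h_i\|$, which holds exactly when $v_i=U_ih_i$ for an operator $U_i$ of norm at most one. The first two identities in (5) complete the proof. ∎

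### B.2 Proof of Lemma 2

Suppose that $h=s\otimes e+Cv$ and $v_E=D_{z_E}h_E$. Solving for $v_E$ gives $v_E=G(s_E\otimes e+C_{EK}v_K)$, and so $h_K=s'\otimes e+C'v_K$. This proves the statement about fields.

In the scalar case, the same formula gives $F(z_E,z_K)=r_E^\top Gs_E+F'(z_K)$, where $F'$ is the transfer function of the reduced system. Hence $M'\le M$.

For the norm bound, take any $v_K$ and set $v_E=GC_{EK}v_K$. Then $(Cv)_K=C'v_K$ and $v_E=D_{z_E}(Cv)_E$. Therefore

$$
\|C'v_K\|^2=\|Cv\|^2-\|(Cv)_E\|^2
\le\|C\|^2\big(\|v_K\|^2+\|v_E\|^2\big)-\|v_E\|^2
\le\|C\|^2\|v_K\|^2 . \qquad∎
$$

### B.3 Proof of Lemma 3

Choose a field $h$, with operators $U_i$, such that $m:=\sum_i|r_i|\|h_i\|\ge N/2$. Then $m>4M\ge0$. Write $v_i=U_ih_i$.

*The partition.* Put

$$
t=\frac{m}{16\delta^2\|r\|^2},\qquad E=\{i:\|h_i\|\le t|r_i|\},\qquad K=[p]\setminus E .
$$

On $E$ we have $\|h_i\|^2\le t|r_i|\|h_i\|$. On $K$ we have $|r_i|^2\le|r_i|\|h_i\|/t$. Summing gives

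$$
\|h_E\|\le\frac m{4\delta\|r\|},\qquad\|r_K\|\le4\delta\|r\| . \tag{6}
$$

Define a seminorm on $\mathbb C^K$ by $\nu(w)=\sum_{j\in K}|w_j|\|h_j\|$. Expanding $h_i$ for $i\in E$ yields

$$
m\le\nu(r_K)+\sum_{i\in E}|r_is_i|+\|r\|\,\|C_{EE}v_E\|
+\sum_{i\in E}|r_i|\,\Big\|\sum_{j\in K}C_{ij}v_j\Big\| . \tag{7}
$$

*The terms of (7).* Choose $|z_i|=1$ with $r_iz_is_i=|r_is_i|$. The function $\zeta\mapsto F(\zeta z)$ vanishes at zero, so it is bounded by $M$ on the unit disc. Its derivative at zero is $\sum_i|r_is_i|$. By Cauchy's estimate, the second term of (7) is at most $M<m/4$.

The third term is at most $\delta\|r\|\|h_E\|$, which is at most $m/4$ by (6).

The last term equals $\sum_{i\in E,j\in K}r_iC_{ij}\langle v_j,y_i\rangle$ for suitable unit vectors $y_i$. Apply Grothendieck's inequality to the matrix $(r_iC_{ij}\|h_j\|)$ and the vectors $v_j/\|h_j\|$, reading $0/0$ as $0$. We obtain unimodular numbers $(z_i^*)_{i\in E}$ such that this term is at most $2\nu(w)$, where $w^\top=r_E^\top D_{z^*}C_{EK}$. Consequently,

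$$
\nu(r_K)+2\nu(w)\ge m/2 . \tag{8}
$$

In particular, $K$ is nonempty.

*The reduction.* Let $r'(\zeta)$ be the vector of Lemma 2 for $z_E=\zeta z^*$. It is holomorphic near the closed unit disc, and its first two Taylor coefficients are $r_K$ and $w$. By Cauchy's integral formula, both $\nu(r_K)$ and $\nu(w)$ are at most $\max_{|\zeta|=1}\nu(r'(\zeta))$. By (8), we can fix $|\zeta|=1$ so that

$$
\nu(r')\ge m/6 .
$$

Since $\|G\|\le2$, (6) gives $\|r'\|\le6\delta\|r\|$. Also $\|s'\|\le(1+2\delta)\|s\|\le2\|s\|$. This proves the second claim.

*The new field.* Replace $U_i$ by $\zeta z_i^*I$ for $i\in E$. Call the resulting operator $U'$ and its field $h'$. Then

$$
h'-h=(I-CU')^{-1}C(U'-U)h .
$$

The tuple $(U'-U)h$ has norm at most $2\|h_E\|$. Hence $\|h'-h\|\le4\delta\|h_E\|\le m/\|r\|$. By Lemma 2, $h'_K$ is a field of the reduced system, so

$$
N'\ge\nu(r')-\|r'\|\,\|h'-h\|\ge\frac m6-6\delta m\ge\frac m8\ge\frac N{16}. \qquad∎
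$$

### B.4 Proof of Proposition 1

By (4), $N\le1$. We may assume $N>0$. Apply Lemma 3 repeatedly, as long as the current system satisfies $N_j>8M_j$. By Lemma 2, every system obtained has $\|C_j\|\le\delta$ and $M_j\le M$.

After $j$ reductions, (4) gives

$$
16^{-j}N\le N_j\le(12\delta)^j,\qquad\text{and so}\qquad N\le(192\delta)^j\le\delta^{j/2}.
$$

The process therefore stops at some $j$, and $16^j\le N^{-2\log16/\log(1/\delta)}\le N^{-6/\log(1/\delta)}$. At that point,

$$
N\le16^jN_j\le8M\,N^{-6/\log(1/\delta)} . \qquad∎
$$

### B.5 Proof of Theorem 1

Section 3.1 shows that $W\le|J|\le\Lambda$. We may thus assume $\Lambda>0$, and scale $a$ so that $\Lambda=1$. Rescale the covariates so that the spectrum of $\Omega$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. The system of Lemma 1 then satisfies

$$
\|C\|\le q,\qquad2\|r\|\|s\|\le1,\qquad W\le1 .
$$

Put $\mu=2^{-16}$.

*Step 1: from real to complex scalars.* Let $z\in\mathbb C^p$ with $\|z\|_\infty\le\mu$. Put $g(\zeta)=F(\operatorname{Re}z+\zeta\operatorname{Im}z)$ and $R=1/(4\mu q)$.

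Lemma 1(a) gives $|g|\le W$ on $[-1,1]$. For $|\zeta|\le R$, each coordinate of the argument of $F$ has modulus at most $2\mu R=1/(2q)$. Hence $g$ is holomorphic near this disc and satisfies $|g|\le\|r\|\|s\|/q\le R$ on it.

The map $\omega\mapsto(\omega+\omega^{-1})/2$ sends the annulus $1\le|\omega|\le R$ into this disc. It sends the unit circle to $[-1,1]$ and the point $\mathrm i(1+\sqrt2)$ to $\mathrm i$. Apply the three-circles theorem to the composition, with

$$
\lambda=\frac{\log(1+\sqrt2)}{\log R}\le\frac1{\tau+9}.
$$

This gives

$$
|F(z)|=|g(\mathrm i)|\le W^{1-\lambda}R^\lambda\le3W^{(\tau+8)/(\tau+9)} . \tag{9}
$$

*Step 2: from scalars to operators.* The system $(r,\mu C,s)$ has transfer function $F(\mu z)/\mu$. Denote its diameter and relaxed value by $M_\mu$ and $N_\mu$. By (9),

$$
8M_\mu\le\frac{48}\mu W^{(\tau+8)/(\tau+9)}\le2^{22}W^{(\tau+8)/(\tau+9)} .
$$

Apply Proposition 1 with $\delta=\mu q$. Since $\log(1/\delta)\ge\tau+9$, we obtain

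$$
N_\mu\le2^{22}W^{\theta_1},\qquad\theta_1=\frac{\tau+8}{\tau+15}.
$$

*Step 3: from weak to full feedback.* Take a feasible pair, and let $e$ and $U$ be as in Lemma 1(b). For $|\zeta|<1/q$, define

$$
h(\zeta)=(I-\zeta CU)^{-1}(s\otimes e),\qquad
\varphi(\zeta)=\sum_ir_i\langle U_ih_i(\zeta),e\rangle .
$$

Then $\varphi$ is holomorphic and $\varphi(1)=a^\top\gamma-f_0$.

If $|\zeta|=\mu$, then $h(\zeta)$ is a field of $(r,\mu C,s)$ with operators $(\zeta/\mu)U_i$. So $|\varphi(\zeta)|\le N_\mu$. If $|\zeta|=q^{-1/2}$, then

$$
|\varphi(\zeta)|\le\frac1{2(1-\sqrt q)}\le\frac1{1-q}\le\sqrt\kappa .
$$

The three-circles theorem gives

$$
|\varphi(1)|\le2^{22}\sqrt\kappa\,W^{\theta_1\theta_2},\qquad
\theta_2=\frac{\tau/2}{\tau/2+16\log2}\ge\frac\tau{\tau+23}.
$$

Moreover,

$$
\frac1{\theta_1\theta_2}\le\Big(1+\frac7{\tau+8}\Big)\Big(1+\frac{23}\tau\Big)
\le1+\frac{7+23+161/8}\tau\le1+\frac{51}\tau .
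$$

Thus every feasible value of $a^\top\gamma$ is within $2^{22}\sqrt\kappa\,W^\theta$ of $f_0$. This proves the length bound.

*Computation.* Work with the original rational instance, and add a slack $\sigma^2>0$ to the right side of each linear inequality in (3). The enlarged set contains a ball around $(0,\sigma'I)$ for a sufficiently small $\sigma'>0$. It is bounded, because $\gamma^\top\Omega\gamma\le\operatorname{tr}(\Omega\Gamma)\le b^\top\gamma+p\sigma^2$. The inner and outer balls have encoding length polynomial in that of the instance and $\sigma$. So both optima over the enlarged set can be approximated in polynomial time.

It remains to bound the effect of the slack. By (5), a point of the enlarged set has $\|v_i\|\le\|h_i\|+2\sigma$. Hence $v=Uh+d$, with $\|U_i\|\le1$ and $\|d\|\le2\sigma\sqrt p$. Let $h^\circ$ be the field of $U$, and put $v^\circ=Uh^\circ$. Then $v-v^\circ=(I-UC)^{-1}d$.

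By Lemma 1(b), the slack changes each optimum by at most $2\sigma\sqrt p\,\|r\|/(1-\|C\|)$. This is below $\varepsilon/8$ for some $\sigma$ of polynomial encoding length. Computing both optima to accuracy $\varepsilon/8$ and moving each outward by $\varepsilon/8$ gives the required interval. ∎

### B.6 Proof of Lemma 4

*Construction.* Double every edge of $\mathcal G$ and orient the edges arbitrarily. The resulting multigraph is 6-regular and has $m=3n$ edges. Its cuts have even size, and the largest has size $2\operatorname{mc}(\mathcal G)$.

A *block* has variables $u_i^+,u_i^-$ for each vertex, $v_e^+,v_e^-$ for each edge $e=(i,j)$, and an output $t$. Put

$$
x_i=u_i^+-u_i^-,\qquad d_e=\frac{x_i-x_j}2,\qquad y_e=v_e^+-v_e^-,\qquad\bar y=\frac1{2k}\sum_ey_e .
$$

Given an input $t_{\rm in}$, the *energy* of the block is

$$
\frac1n\sum_i(u_i^++u_i^--t_{\rm in})^2+\frac1m\sum_e(v_e^++v_e^--d_e)^2+(t-\bar y)^2
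+\eta\Big(\frac{\|u\|^2}n+\frac{\|v\|^2}m+t^2\Big).
$$

Take $L$ blocks with outputs $t_1,\dots,t_L$. Block $l$ has input $t_{l-1}$, where $t_0=1$. Collect all variables in $\gamma$, and define $\Omega$ and $b$ by writing the total energy as $\gamma^\top\Omega\gamma-2b^\top\gamma+1$. Define $a$ by $a^\top\gamma=t_L$. Then $f(S)$ is the value of $t_L$ at the unique energy minimizer supported on $S$.

*Conditioning.* Use the rescaled variables $u/\sqrt n$, $v/\sqrt m$ and $t$. Then $\Omega=T^\top T+\eta I$, where $T$ is block lower bidiagonal with respect to the successive groups $u,v,t$. Its diagonal blocks have norm at most $\sqrt2$.

The subdiagonal block acting on an input has norm $1$. The other two have norms at most $\sqrt2$ and $\sqrt8$, because

$$
\frac1m\sum_ed_e^2\le\frac{\|x\|^2}n\le\frac{2\|u\|^2}n,\qquad
\bar y^2\le\frac{4\|y\|^2}m\le\frac{8\|v\|^2}m . \tag{10}
$$

Here we used 6-regularity and $2k\ge m/2$. Hence $\|T\|^2\le(\sqrt2+\sqrt8)^2=18$, and the instance is $(1+18/\eta)$-conditioned.

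We have $a^\top\Omega^{-1}a\le1/\eta$. Also $b^\top\Omega^{-1}b\le1$, since the energy is nonnegative. Thus $\Lambda\le\eta^{-1/2}$.

*A recursion.* Fix $S$. Minimizing the energy of block $l$ over its selected $u$ and $v$ variables leaves a nonnegative quadratic form

$$
Q_l(t_{\rm in},t)=A_l(t-\lambda_lt_{\rm in})^2+B_lt_{\rm in}^2,\qquad A_l\ge\eta,\quad B_l\ge0 .
$$

Given $t_l$, the minimum energy of the later blocks is $R_lt_l^2$ for some $R_l\ge0$. At the global minimizer, $t_l=0$ if $t_l$ is not selected. Otherwise,

$$
t_l=\lambda_l\,\frac{A_l}{A_l+R_l}\,t_{l-1}. \tag{11}
$$

*Proof of (a).* By (11), it suffices to prove $|\lambda_l|\le(\operatorname{mc}(\mathcal G)/k)(1+\eta)^{-3}$.

The number $\lambda_l$ is the optimal output of one block with input $1$ and a free output. Minimizing over that output gives $t=\bar y/(1+\eta)$ and leaves the penalty $\eta\bar y^2/(1+\eta)$. Adding a positive multiple of $\bar y^2$ to an objective cannot increase $|\bar y|$ at the minimizer, as one sees by adding the two optimality inequalities. We may therefore bound $|\bar y|$ with this penalty removed.

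Given $x$, the edges now decouple. If exactly one of $v_e^\pm$ is selected, then $|y_e|=|d_e|/(1+\eta)$. If both or neither are selected, then $y_e=0$. In every case, the minimized edge energy is a nonnegative multiple of $d_e^2$.

For a vertex, ignoring additive constants and the factor $1/n$, there are three cases.

- If only $u_i^\pm$ is selected, its energy is $(1+\eta)\big(x_i\mp\frac1{1+\eta}\big)^2$.
- If both variables are selected, minimizing over their sum leaves $\eta x_i^2/2$.
- If neither is selected, then $x_i=0$.

Truncating all $x_i$ to $[-\frac1{1+\eta},\frac1{1+\eta}]$ increases none of the vertex or edge energies. By uniqueness, the minimizer already lies in this cube. The convex function $\sum_e|d_e|$ attains its maximum over the cube at a vertex, so it is at most $2\operatorname{mc}(\mathcal G)/(1+\eta)$. Hence $|\bar y|\le(\operatorname{mc}(\mathcal G)/k)(1+\eta)^{-2}$, and (a) follows.

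*Proof of (b).* Choose vertex signs $\sigma_i$ that cut at least $2k$ edges of the multigraph. The cut size is even, so there are edge signs $\sigma_e$ with $\sum_e\sigma_e(\sigma_i-\sigma_j)/2=2k$. In every block, select $u_i^{\sigma_i}$, $v_e^{\sigma_e}$ and $t$.

In the selected and rescaled variables, the energy of a block is

$$
\|u-t_{\rm in}g\|^2+\|v-Pu\|^2+(t-w^\top v)^2+\eta(\|u\|^2+\|v\|^2+t^2).
$$

Here $\|g\|=1$. The first inequality in each chain of (10) gives $\|P\|\le1$ and $\|w\|\le2$. The choice of signs gives $w^\top Pg=1$. All blocks have the same form $Q$, with parameters $A,\lambda,B$.

First let $\eta\le1$ be small. Taking $u=v=0$ shows that $A=Q(0,1)\le2$. The identity

$$
t=(t-w^\top v)+w^\top(v-Pu)+w^\top Pu
$$

and Cauchy–Schwarz give $A\ge1/9$. Taking $u=g$ and $v=Pg$ shows that $Q(1,1)\le3\eta$. Thus $B\le3\eta$ and $|1-\lambda|\le6\sqrt\eta$.

We have $R_L=0$ and

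$$
R_{l-1}=B+\frac{\lambda^2AR_l}{A+R_l}\le3\eta+\frac{(1+6\sqrt\eta)^2R_l}{1+R_l/2}.
$$

The right side increases with $R_l$. At $R_l=30\sqrt\eta$ it equals $30\sqrt\eta-87\eta+O(\eta^{3/2})$. So, for $\eta$ below an absolute constant, induction gives $R_l\le30\sqrt\eta$ for every $l$. Each factor in (11) is then at least

$$
\frac{1-6\sqrt\eta}{1+270\sqrt\eta}\ge1-300\sqrt\eta .
$$

Now let $\eta$ be large. Setting all later variables to zero shows that $R_l\le1$, so $A/(A+R_l)\ge\eta/(1+\eta)$.

The number $\lambda$ is the $t$ coordinate of $(H+\eta I)^{-1}(g,0,0)$. Here $H$ is the matrix of the quadratic part of the first three energy terms. It satisfies

$$
\|H\|\le18,\qquad H_{vu}=-P,\qquad H_{tv}=-w^\top,\qquad H_{tu}=0 .
$$

The first two terms of the Neumann series contribute nothing to the $t$ coordinate. Hence $\lambda=\eta^{-3}w^\top Pg+O(\eta^{-4})$, and each factor in (11) is at least $(1-O(1/\eta))(1+\eta)^{-3}$.

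For a sufficiently large absolute $c_0$, the condition $\xi<1$ places $\eta$ in one of these two regimes, and each factor is at least $(1-\xi)(1+\eta)^{-3}$. ∎

### B.7 Proof of Theorem 2

Let $\rho$ be the constant of Appendix A. Choose absolute rational constants $0<\eta_0<1<\eta_1$ such that $\xi\le1-\sqrt\rho$ whenever $\eta\le\eta_0$ or $\eta\ge\eta_1$.

Given $\kappa$, pick a rational $\eta_*\in[18/(\kappa-1),36/(\kappa-1)]$. Put $\eta=\eta_*$ if $\eta_*\le\eta_0$, and $\eta=\max\{\eta_*,\eta_1\}$ otherwise. The instances of Lemma 4 are then $\kappa$-conditioned. Define $\ell>0$ by $e^{-\ell}=(1-\xi)(1+\eta)^{-3}$.

We claim that $\ell\le c_1\tau$ for an absolute constant $c_1$.

- If $\eta_*\le\eta_0$, then $\ell=O(\sqrt\eta)=O(\kappa^{-1/2})$, while $\tau\ge2\kappa^{-1/2}$.
- Otherwise $\kappa$ is bounded by an absolute constant, so $\tau$ is bounded away from zero. Moreover, $\ell=O\big(1+\max\{0,\log\frac1{\kappa-1}\}\big)$, while $\tau\ge\log\frac4{\kappa-1}$.

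Put $c_2=\frac12\log(1/\rho)$. Since $f(\emptyset)=0$, Lemma 4 gives

$$
\operatorname{mc}(\mathcal G)\ge k\ \Rightarrow\ W\ge e^{-\ell L},\qquad
\operatorname{mc}(\mathcal G)\le\rho k\ \Rightarrow\ W\le2e^{-(\ell+c_2)L}. \tag{12}
$$

(a) Let $c=c_2/c_1$, and suppose that some $\theta>\tau/(\tau+c)$ is attainable. Then $\theta(\ell+c_2)>\ell$. The bound $\Lambda\le\eta^{-1/2}$ does not depend on $L$ or $\mathcal G$. We can therefore fix $L$ and a rational $\varepsilon>0$, independently of $\mathcal G$, such that

$$
C_\kappa\,\eta^{-(1-\theta)/2}\big(2e^{-(\ell+c_2)L}\big)^\theta+\varepsilon<\tfrac12e^{-\ell L}.
$$

The returned interval has length at least $e^{-\ell L}$ in the first case of (12), and less than half of that in the second. This solves an NP-hard problem in polynomial time.

(b) Take $L=n^d$ for a fixed integer $d$ with $d/(d+1)>1-\alpha$. The ratio between the two bounds in (12) is $\frac12e^{c_2L}$, and $L\asymp p^{d/(d+1)}$. For large $n$ this ratio exceeds the square of $2^{p^{1-\alpha}}$. An approximation within that factor would therefore distinguish the two cases. ∎

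### B.8 Proof of Theorem 3

A set $S$ with $\beta(S)\le0$ can be checked in polynomial time, so the problem is in coNP.

Apply Lemma 4 with $L=1$ and an integer $\eta\ge\max\{36/(\kappa-1),3c_0k\}$ of polynomial size. Realize the instance by (1), with

$$
\beta_0=\Big(1-\frac1{2k}\Big)(1+\eta)^{-3}.
$$

If $\operatorname{mc}(\mathcal G)\le k-1$, then every $\beta(S)$ is positive. If $\operatorname{mc}(\mathcal G)\ge k$, then some $\beta(S)$ is negative, because $\xi\le1/(3k)$. This proves coNP-hardness.

For the second statement, rename the target $Y_0$. Let $\Sigma$ be the covariance matrix of $(X,Z,Y_0)$, and let $\Sigma^+$ be $\Sigma$ with $1$ added to the variance of $Y_0$. Let $\mathsf H=(1/(i+j-1))_{i,j}$ be the Hilbert matrix. All its minors are nonzero, by Cauchy's determinant formula.

Every minor of $\Sigma+\delta\mathsf H$ or $\Sigma^++\delta\mathsf H$ is therefore a nonzero polynomial in $\delta$. The coefficients of these polynomials have uniformly polynomial encoding length. By Cauchy's root bound, we can compute a rational $\delta>0$ of polynomial length such that none of them has a root in $(0,\delta]$.

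Give $(X,Z,Y_0)$ the covariance $\Sigma+\delta\mathsf H$. Each $\beta(S)$ is a ratio of two minors, so every nonzero $\beta(S)$ keeps its sign. The unperturbed instance is $\frac{1+\kappa}2$-conditioned. After decreasing $\delta$, still with polynomial length, the perturbed instance is $\kappa$-conditioned.

Let $V$ be an independent standard normal variable, and put $Y=Y_0+V$. Replacing $Y_0$ by $Y$ does not change any $\beta(S)$. Consider a DAG that is complete on $\{X,Z_1,\dots,Z_p\}$ and has edges into $Y$ from all these vertices and from $V$. The distribution is Markov to this DAG.

To check faithfulness of a Gaussian distribution, it suffices to consider pairs of variables. All partial covariances within $\{X,Z_1,\dots,Z_p,Y\}$ are nonzero. They are ratios of minors of $\Sigma+\delta\mathsf H$ when we condition on $V$, and of $\Sigma^++\delta\mathsf H$ when we do not.

For pairs involving $V$, let $\mathbf T\subseteq\{X,Z_1,\dots,Z_p\}$. Then $\operatorname{Cov}(V,Y\mid\mathbf T)=1$. For $O\in\{X,Z_1,\dots,Z_p\}\setminus\mathbf T$,

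$$
\operatorname{Cov}(V,O\mid\mathbf T,Y)=-\frac{\operatorname{Cov}(Y,O\mid\mathbf T)}{\operatorname{Var}(Y\mid\mathbf T)}\ne0 .
$$

The only remaining statements are $V\perp O\mid\mathbf T$, and these are d-separations. So the distribution is faithful.

In the CPDAG, the edges into $Y$ are directed, since each belongs to a v-structure. The clique on $\{X,Z_1,\dots,Z_p\}$ is undirected. Every $Z_S$ is a possible parent set of $X$, so the possible effects are exactly the numbers $\beta(S)$. ∎

### B.9 Proof of Theorem 4

The case $Y\in pa(X)$ is immediate. Otherwise, the graph on $sib(X)\setminus\{Y\}$ is chordal. Step 3 therefore solves at most $\max\{1,|sib(X)|\}$ instances, and the running time is polynomial by Theorem 1.

Every clique avoiding $Y$ lies in one of the maximal cliques in step 3. A clique containing $Y$ gives the effect zero, which step 4 includes. So the output contains every possible effect.

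Each interval in step 3 contains the possible effect obtained by adjusting for $pa(X)$ alone. Its instance has a true range of length at most $W$. By Theorem 1, the interval has length at most $2^{23}\sqrt\kappa\,\Lambda^{1-\theta}W^\theta+\varepsilon$. It cannot extend farther than this beyond either extreme possible effect. ∎
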